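# L-SVRG with Oracle Optimal Sampling: Sharp Bounds on the Slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive samplers for L-SVRG are designed to track the *oracle optimal* distribution, which minimizes the variance of the stochastic gradient at every iteration (Zhao et al., 2023). We ask how fast L-SVRG is when this target is attained exactly, and show that it can be polynomially slower than with uniform sampling. This happens on strongly convex quadratics, with the stepsize and the refresh probability tuned separately for each method. On quadratics, we determine the worst-case slowdown relative to the best fixed distribution up to constants: it is $\Theta(d^{1/4})$ over problems of dimension $d$, and $\Theta(\sqrt n)$ over problems with at most $n$ components. For least squares it is bounded by a constant. We also show that the oracle can amplify the error with high probability at parameters for which uniform sampling converges. A floor on the sampling probabilities prevents the slowdown relative to uniform sampling, so the implementable method AS-LSVRG can be polynomially faster than the oracle it approximates.

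## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex. L-SVRG (Kovalev et al., 2020) keeps an iterate $x^t$ and a reference point $w^t$. It estimates $\nabla F(x^t)-\nabla F(w^t)$ from one component, drawn from a distribution $\mathbf p^t$. The standard fixed choices are the uniform distribution $\mathbf p^U$ and the distribution $\mathbf p^{IS}$ with $p_i^{IS}\propto L_i$.

Zhao et al. (2023) let the distribution change with $t$. Their method, AS-LSVRG, uses online learning to approximate
$$p^t_{\star,i}\ \propto\ \|\nabla f_i(x^t)-\nabla f_i(w^t)\|,\tag{2}$$
which minimizes the variance of the estimate. The idealized method that samples from (2), called Optimal-LSVRG, is their benchmark. Because their convergence bound increases with the variance, they conclude that it performs at least as well as sampling from $\mathbf p^{IS}$.

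That argument compares upper bounds. The distribution also decides in which directions the noise enters, and noise in different directions is amplified differently by later iterations. We therefore ask: *can the oracle optimal distribution make L-SVRG slower than a fixed distribution does, and by how much?*

**Contributions.** We answer this question for the true mean-square convergence rate on quadratics.

- On every problem, Optimal-LSVRG is within a factor $O(\min\{r^{1/4},\sqrt n\})$ of the best fixed distribution, where $r\le d$ is the largest rank of a component Hessian (Theorem 3).
- The factors $d^{1/4}$ and $\sqrt n$ are each attained against uniform sampling, even when $\mathbf p^{IS}=\mathbf p^U$ (Theorem 4).
- Near-optimal variance can itself force slow convergence. On one family of problems, every rule whose effective variance is within a factor $1+\varepsilon$ of the minimum loses a factor $\Omega(\min\{d^{1/4},1/\varepsilon\})$, and this is tight.
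- The error growth also occurs on typical trajectories (Theorem 5).

To our knowledge, these are the first polynomial separations in this direction, and the first guarantees for (2) relative to the true rate of the best fixed distribution.

**Related work.** Fixed importance sampling was analyzed by Zhao & Zhang (2015) and Needell et al. (2016) for SGD, and by Qian et al. (2021) for L-SVRG. Namkoong et al. (2017), Borsos et al. (2018) and El Hanchi & Stephens (2020) learn the distribution online, with the variance as the loss. Stich et al. (2017) compare adaptive and fixed distributions through one-step progress bounds. These works choose the distribution to optimize a variance or an upper bound.

The closest work on true rates concerns SGD with a fixed distribution. For least squares, Défossez & Bach (2015) give a stepsize condition in terms of an operator on matrices and show that $\mathbf p^{IS}$ optimizes it. They also show that the distribution minimizing the statistical error of averaged SGD at small stepsizes uses a Hessian-weighted norm. Mulayoff & Michaeli (2024) find the exact mean-square stability threshold for general positive semidefinite Hessians. Our Theorem 1 is an L-SVRG counterpart of these criteria, proved by the loop-gain method of stochastic control (Bamieh & Filo, 2018). Such criteria need the second moments to obey a linear recursion, which fails under (2). Theorems 2–5 address this nonlinear case. Protecting an importance sampler by mixing is a classical idea (Hesterberg, 1995; Needell et al., 2016).

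**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, with norm $\|\cdot\|_F$. A linear map on symmetric matrices is *positive* if it preserves positive semidefiniteness. The expectation given the history before iteration $t$ is $\mathbb E_t$. Constants in $O,\Omega,\Theta$ are absolute, and we do not optimize them.

**Organization of the paper.** Section 2 defines the algorithm and its complexity. Section 3 gives the upper bounds, and Section 4 gives the matching examples. Section 5 concludes. Proofs are in the appendices.

## 2 Optimal-LSVRG and its complexity

Write $y^t=x^t-w^t$ and $\Delta_i^t=\nabla f_i(x^t)-\nabla f_i(w^t)$. A *sampling rule* $\pi$ chooses $\mathbf p^t$ as a function of the problem and the history, with $p_i^t>0$ whenever $\Delta^t_i\ne0$.

**Algorithm 1** (L-SVRG with rule $\pi$). Given $\eta>0$, $\rho\in(0,1]$ and $x^0=w^0$, repeat for $t=0,1,\dots$:

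1. Draw $i_t\sim\mathbf p^t$ and set $\omega^t=1/(np^t_{i_t})$.
2. Set $g^t=\nabla F(w^t)+\omega^t\Delta^t_{i_t}$ and $x^{t+1}=x^t-\eta g^t$.
3. Toss an independent coin. With probability $\rho$, *refresh* by setting $w^{t+1}=x^t$. Otherwise set $w^{t+1}=w^t$.

The part of the variance of $g^t$ that depends on $\mathbf p^t$ is the *effective variance* $V_e^t(\mathbf p^t)=\sum_i\|\Delta_i^t\|^2/(n^2p_i^t)$, where terms with $\Delta_i^t=0$ are omitted. It is minimized by the rule $\mathbf p_\star$ in (2). If all $\Delta_i^t$ vanish, we take $\mathbf p_\star^t=\mathbf p^U$. The samplers in AS-LSVRG enforce a floor $p_i^t\ge\alpha/n$, with $\alpha=0.4$ in the experiments of Zhao et al. (2023).

Translate the minimizer to the origin, and define
$$q(\pi,\eta,\rho)=\sup_{x^0}\limsup_{t\to\infty}\big(\mathbb E\|x^t\|^2+\mathbb E\|w^t\|^2\big)^{1/t},\qquad \mathcal C(\pi)=\inf_{\eta,\rho:\ q<1}\frac{1+\rho n}{1-q(\pi,\eta,\rho)}.\tag{3}$$
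An iteration uses $\Theta(1+\rho n)$ component gradients on average. Thus $\mathcal C(\pi)$ measures the coefficient of $\log(1/\text{accuracy})$ in the gradient complexity of the best-tuned method on the given problem. The oracle is not charged for computing (2).

## 3 Convergence analysis

We work throughout under two assumptions.

**Assumption 1** (Convex quadratics). Each $f_i$ is quadratic, with nonzero Hessian $H_i\succeq0$.

**Assumption 2** (Strong convexity). The matrix $H=\frac1n\sum_iH_i$ has smallest eigenvalue $\mu>0$.

Then $\Delta_i^t=H_iy^t$. Let $L_i=\|H_i\|$, $\bar L=\frac1n\sum_iL_i$, $L_F=\|H\|$ and $r=\max_i\operatorname{rank}H_i$. Under every rule, $\mathbb Ex^t=(I-\eta H)^tx^0$, and $w^t=x^0$ with probability at least $(1-\rho)^t$. Hence
$$q<1\quad\Longrightarrow\quad\eta L_F<2\quad\text{and}\quad1-q\le\min\{\rho,2\eta\mu\}.\tag{4}$$

### 3.1 Convergence analysis of fixed distributions and AS-LSVRG

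For a fixed distribution $\mathbf p$ with positive entries and a symmetric matrix $A$, define
$$\mathcal D(A)=\eta^2\sum_{i=1}^n\frac{H_iAH_i}{n^2p_i},\qquad |A|^2=\rho\operatorname{tr}(A^2)+2\eta\operatorname{tr}(HA^2).$$
The map $\mathcal D$ is positive and self-adjoint. Our bounds use the quantities
$$\gamma=\gamma(\mathbf p,\eta,\rho)=\max_{|A|,|B|\le1}\langle A,\mathcal D(B)\rangle,\qquad\tau=|I|^2=\rho d+2\eta\operatorname{tr}H,\qquad\delta=\tfrac12\min\{\rho,\eta\mu\}.$$

**Theorem 1.** *Let $\mathbf p$ be a fixed distribution.*

*(a) If $q(\mathbf p,\eta,\rho)<1$, then $\gamma\le2$.*

*(b) Let $\alpha\in(0,1]$ and $\gamma\le\alpha/60$. Every rule with $p_i^t\ge\alpha p_i$ for all $i,t$ satisfies*
$$\mathbb E\|x^t\|^2+\mathbb E\|w^t\|^2\le132\sqrt d\,\delta^{-2}(1-\delta)^t\|x^0\|^2.\tag{5}$$

The proof is in Appendix A.1. Up to a constant, $\gamma$ decides whether a fixed distribution converges. Part (b) with $\mathbf p=\mathbf p^U$ covers AS-LSVRG, whatever its sampler learns.

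### 3.2 Convergence analysis of Optimal-LSVRG

The oracle has no floor, so Theorem 1 does not apply to it. It can still be controlled through $\gamma$.

**Theorem 2.** *Suppose that some fixed distribution has $\gamma\le1/3$ and $\gamma^3\tau\le85^{-4}$. Then Optimal-LSVRG with the same $\eta$ and $\rho$ satisfies (5).*

The proof is in Appendix A.2. It bounds the noise that the oracle sends into any subspace by a geometric mean of two quantities. Only one of them involves the whole space, and this produces the fourth root below.

### 3.3 Price of variance-optimal sampling

**Theorem 3.** *For every fixed distribution $\mathbf p$,*
$$\mathcal C(\mathbf p_\star)=O\big(\min\{r^{1/4},\sqrt n\}\big)\,\mathcal C(\mathbf p),\qquad\mathcal C(\mathbf p^{IS})=O\big(\min\{\sqrt r,\sqrt n\}\big)\,\mathcal C(\mathbf p).$$
*Every rule $\pi$ with $p_i^t\ge\alpha p_i$ satisfies $\mathcal C(\pi)=O(1/\alpha)\,\mathcal C(\mathbf p)$.*

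The proof is in Appendix A.3. For least squares, $r=1$, and the oracle loses at most a constant factor. The convex synthetic problems of Zhao et al. (2023) are of this type, so they cannot show a polynomial slowdown.

## 4 Synthetic examples

**Construction.** Fix integers $k\ge22^4$ and $m\ge1$. Let $R=k^{1/4}$, $n=8k$ and $0<\mu\le1/n$. There is one coordinate $e_\sigma$ for each word $\sigma$ of length at most $m$ over the alphabet $[k]$, and one more coordinate $e_*$. The empty word is the *root*, written $e_0$.

Let $\Pi_j$ be the projection onto words of length $j$, and let $\Pi=\sum_j\Pi_j$. For $l\in[k]$, let $U_le_\sigma=e_{l\sigma}$ if $\sigma$ has length less than $m$, and let $U_l$ vanish on the other basis vectors. These are the usual truncated creation operators of Fock space. For signs $s=(s_0,s_1)\in\{\pm1\}^2$, with subscripts read modulo 2, put $J_{l,s}=\sum_{j<m}s_jU_l\Pi_j$.

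The components are $f_i(x)=\frac12x^\top H_ix$. There are $4k$ *quiet* components, each with Hessian $7e_0e_0^\top$, and $4k$ *loud* components, with Hessians
$$\begin{aligned}H_{l,s}&=(\Pi+RJ_{l,s})(\Pi+RJ_{l,s})^\top+2\mu e_*e_*^\top\\&=\Pi+R(J_{l,s}+J_{l,s}^\top)+R^2U_lU_l^\top+2\mu e_*e_*^\top.\end{aligned}\tag{6}$$
Since $\sum_lU_lU_l^\top=\Pi-\Pi_0$,
$$H=4\Pi_0+\lambda(\Pi-\Pi_0)+\mu e_*e_*^\top,\qquad\lambda=\tfrac12(1+R^2/k)\in[\tfrac12,1].\tag{7}$$

The loud components create large noise, but mostly on longer words, where it eventually decays. The quiet components carry most of the curvature at the root. The oracle favors the loud components, and so estimates this curvature with a large variance. The error at the root then grows and generates more loud noise.

### 4.1 Uniform sampling vs. oracle optimal sampling

**Theorem 4.** *The following hold for the problems above.*

*(a) For every $m$, $\gamma(\mathbf p^U,\eta,\rho)\le66\eta$. Every rule with $p_i^t\ge\alpha/n$ has $\mathcal C(\pi)=O(1/(\alpha\mu))$. In particular, $\mathcal C(\mathbf p^U)=O(1/\mu)$.*

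*(b) Let $m=1$, so that $d=k+2$. Every rule with $V_e^t(\mathbf p^t)\le(1+\varepsilon)V_e^t(\mathbf p_\star^t)$ for all $t$ has*
$$\mathcal C(\pi)=\Omega\big(\min\{d^{1/4},1/\varepsilon\}/\mu\big).$$
*In particular, $\mathcal C(\mathbf p_\star)=\Omega(d^{1/4}/\mu)$. Moreover, $\mathcal C(\mathbf p^{IS})=\Omega(\sqrt n/\mu)$.*

*(c) Let $m=4\lceil\log_2k\rceil$. Then $\mathcal C(\mathbf p_\star)=\Omega(\sqrt n/\mu)$.*

*(d) By appending $n$ coordinates, one can make all $L_i$ equal, so that $\mathbf p^{IS}=\mathbf p^U$, while keeping (a) and both lower bounds on $\mathcal C(\mathbf p_\star)$.*

The proof is in Appendix A.4. By Theorems 3 and 4, the worst value of $\mathcal C(\mathbf p_\star)/\inf_{\mathbf p}\mathcal C(\mathbf p)$ is $\Theta(d^{1/4})$ in dimension $d$, and $\Theta(\sqrt n)$ with at most $n$ components. In (c) we have $\log d=O(\log^2n)$, so the prefactor in (5) costs only logarithmic factors at finite accuracy.

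Part (d) shows that the ordering of $\mathbf p_\star$ and $\mathbf p^{IS}$ given by the bound of Zhao et al. (2023) can be reversed for the true rates. By (a) and (c), AS-LSVRG with a constant $\alpha$ can be $\Omega(\sqrt n)$ times faster than Optimal-LSVRG.

The trade-off in (b) is tight for $\varepsilon\le1$. The oracle attains $O(d^{1/4}/\mu)$ by Theorem 3. The mixture $(\mathbf p_\star^t+\varepsilon\mathbf p^U)/(1+\varepsilon)$ satisfies the variance condition and attains $O(1/(\varepsilon\mu))$ by (a).

### 4.2 Typical trajectories

A second moment can be dominated by rare events. The next result shows that the error also grows on most runs. We write $x_0$ and $w_0$ for root coordinates.

**Theorem 5.** *Let $m=1$, $x^0=e_0$, $\eta\le1$ and $T\le k/100$. With probability at least*
$$1-\frac{5\rho}{\eta}\Big\{1+T\Big(\rho+\frac7R+8\sqrt{T/k}\Big)\Big\},$$
*every refresh in the first $T$ iterations of Optimal-LSVRG at least doubles $|w_0|$.*

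*In particular, let $n$ be large, $\eta=1/3960$, $\rho=(\log n)^8/n$ and $T=\lceil n/(\log n)^6\rceil$. Then Optimal-LSVRG has $\|w^T\|\ge2^{(\log n)^2/2}$ with probability $1-O(1/\log n)$, whereas uniform sampling has $\mathbb E\|w^T\|^2=O(n^{5/2}e^{-(\log n)^2/2})$.*

The proof is in Appendix A.5.

## 5 Conclusion and future directions

Minimizing the variance at every iteration can slow L-SVRG down by a polynomial factor. On quadratics, the worst factor is of order $d^{1/4}$ in terms of the dimension and $\sqrt n$ in terms of the number of components. A floor on the probabilities is therefore useful even when all gradient norms are known and no exploration is needed.

Our results concern constant stepsizes, and the upper bounds concern quadratics. We have not determined the joint dependence on $n$ and $d$ between the two examples. It also remains open whether L-Katyusha obeys similar bounds, and whether an implementable sampler can match the best fixed distribution on every quadratic.

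## A Proof of Main Theorems

Let $\xi^t=\eta(g^t-Hx^t)$, so that $x^{t+1}=(I-\eta H)x^t-\xi^t$ and $\mathbb E_t\xi^t=0$. For $\beta\ge1$ and $T\le\infty$, define
$$Y=\sum_{t\le T}\beta^t\,\mathbb E[y^ty^{t\top}],\qquad N=\sum_{t\le T}\beta^t\,\mathbb E[\xi^t\xi^{t\top}].$$
Let $\bar Y$ be the value of $Y$, with $T=\infty$, for the recursion in which every $\xi^t$ is replaced by zero. Lemma 1 relates these matrices through a positive, self-adjoint map $\mathcal K$.

If $h_1,\dots,h_d$ are the eigenvalues of $\eta H$, then in the corresponding eigenbasis
$$|A|^2=\sum_{a,b}(\rho+h_a+h_b)A_{ab}^2.$$
In A.1 and A.2 we replace $H_i$ by $\eta H_i$ and take $\eta=1$. This changes neither the iterates nor $\gamma,\tau,\delta$.

### A.1 Proof of Theorem 1

**(a)** Take $\beta=1$ and $T=\infty$. All sums are finite because $q<1$. We have $N=\mathcal V(Y)$, where
$$\mathcal V(A)=\sum_ip_i\Big(\frac{H_i}{np_i}-H\Big)A\Big(\frac{H_i}{np_i}-H\Big)=\mathcal D(A)-HAH$$
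is positive and self-adjoint. Sum the identity of Lemma 1(a) over starting points in an orthonormal basis. This gives $Y=\bar Y+\mathcal K\mathcal V(Y)$, and the term $t=1$ shows that $\bar Y\succeq H^2\succ0$.

By Lemma 3, $\mathcal K\mathcal V$ has spectral radius at most 1. It is similar to the self-adjoint map $\mathcal K^{1/2}\mathcal V\mathcal K^{1/2}$. The lower bound in Lemma 1(a) then gives
$$\langle A,\mathcal V(B)\rangle\le\|\mathcal K^{-1/2}A\|_F\|\mathcal K^{-1/2}B\|_F\le|A||B|.$$
By (4), every $h_a<2$, so $h_ah_b\le h_a+h_b$ and $\langle A,HBH\rangle\le|A||B|$. Adding the two bounds gives $\gamma\le2$.

**(b)** We first record two consequences of $\gamma\le1/3$. Let $v$ be a unit top eigenvector of $H$, and take $A=B=vv^\top$. By Cauchy–Schwarz, $L_F^2\le\langle A,\mathcal D(A)\rangle\le(1+2L_F)/3$, so $L_F\le1$. Hence Lemma 1(b) applies, with $\beta=1/(1-\delta)$ and $T<\infty$.

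Next, the entrywise bound in that lemma gives
$$|\mathcal K\mathcal DB|^2\le30\langle\mathcal K\mathcal DB,\mathcal DB\rangle\le30\gamma|\mathcal K\mathcal DB||B|,$$
and therefore
$$|\mathcal K\mathcal DB|\le30\gamma|B|.\tag{8}$$

The floor on the probabilities implies $N\preceq\alpha^{-1}\mathcal D(Y)$. Thus $Y\preceq\bar Y+\mathcal T(Y)$, where $\mathcal T=\alpha^{-1}\mathcal K\mathcal D$ is positive and has norm at most $1/2$ with respect to $|\cdot|$. Iterating gives $Y\preceq Z:=\sum_{j\ge0}\mathcal T^j\bar Y$, with $|Z|\le2|\bar Y|$. Since $|A|\le\sqrt3\|A\|_F$,
$$\operatorname{tr}N\le\alpha^{-1}\langle I,\mathcal D(Z)\rangle\le2\alpha^{-1}\gamma|I||\bar Y|\le\sqrt d\operatorname{tr}\bar Y.$$
Lemma 2 gives (5). ∎

### A.2 Proof of Theorem 2

As in A.1, $L_F\le1$ and (8) holds, with $\beta=1/(1-\delta)$ and $T<\infty$. For $Q\succeq0$, define
$$S_Q(y)=\frac1n\sum_i\|Q^{1/2}H_iy\|,\qquad\Gamma(Q)=\sum_{t\le T}\beta^t\,\mathbb E[S_Q(y^t)^2],\qquad\Phi=\sup_{Q\succeq0,\ |Q|\le1}\Gamma(Q).$$
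Each $S_Q$ is a seminorm. The function $\Gamma$ is monotone in the semidefinite order and homogeneous of degree one, and $\Phi<\infty$.

*Step 1: the noise of the oracle.* Write $z_i=H_iy^t$. Under (2), $np_i^t=\|z_i\|/S_I(y^t)$. For every $Q'\succeq0$,
$$\mathbb E_t[\xi^{t\top}Q'\xi^t]\le\frac{S_I(y^t)}n\sum_{i:z_i\ne0}\frac{z_i^\top Q'z_i}{\|z_i\|}\le S_I(y^t)\,S_{Q'^2}(y^t).$$
Summing over $t$ and applying Cauchy–Schwarz,
$$\langle Q',N\rangle\le\sqrt{\Gamma(I)\,\Gamma(Q'^2)}.\tag{9}$$

*Step 2: two quadratic bounds on $S_Q$.* Fix $Q\succeq0$ with $|Q|\le1$. Cauchy–Schwarz with the fixed weights $p_i$ gives
$$S_Q(y)^2\le y^\top\mathcal D(Q)y,\qquad\Big(\frac1n\sum_i\|Q^{1/2}H_iQ^{1/2}\|_F\Big)^2\le\langle Q,\mathcal D(Q)\rangle\le\gamma.$$
Because $H_i\succeq0$, we have $\|Q^{1/2}H_iy\|^2\le\|Q^{1/2}H_iQ^{1/2}\|\,y^\top H_iy$. Another application of Cauchy–Schwarz yields $S_Q(y)^2\le\sqrt\gamma\,y^\top Hy$.

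We combine the two bounds by a parallel sum (Anderson & Duffin, 1969). Define the symmetric matrix $B$ by
$$y^\top By=\min_{y'+y''=y}\big\{y'^\top\mathcal D(Q)y'+\sqrt\gamma\,y''^\top Hy''\big\}.$$
Then $0\preceq B\preceq\mathcal D(Q)$ and $B\preceq\sqrt\gamma H$. The triangle inequality for $S_Q$ gives $S_Q(y)^2\le2y^\top By$.

*Step 3: closing the recursion.* Let $Q'=\mathcal K(B)\succeq0$. By Lemma 1(b),
$$\Gamma(Q)\le2\langle B,Y\rangle\le2\sqrt\gamma\operatorname{tr}\bar Y+2\langle Q',N\rangle.$$
The matrix $\mathcal K(H)$ is diagonal in the eigenbasis of $H$, with entries at most 15. Hence $Q'\preceq15\sqrt\gamma\,I$, and
$$Q'^2\preceq15\sqrt\gamma\,Q'\preceq15\sqrt\gamma\,\mathcal K\mathcal D(Q).$$
By (8), $\Gamma(Q'^2)\le450\gamma^{3/2}\Phi$. Also $\Gamma(I)\le\sqrt\tau\,\Phi$. Using (9) and taking the supremum over $Q$,
$$\Phi\le2\sqrt\gamma\operatorname{tr}\bar Y+2\sqrt{450}\,(\gamma^3\tau)^{1/4}\Phi\le2\sqrt\gamma\operatorname{tr}\bar Y+\Phi/2.$$
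Finally, (9) with $Q'=I$ and $\tau\le3d$ give
$$\operatorname{tr}N\le\Gamma(I)\le4\sqrt{\gamma\tau}\operatorname{tr}\bar Y\le4\sqrt d\operatorname{tr}\bar Y.$$
Lemma 2 gives (5). ∎

### A.3 Proof of Theorem 3

Take any $(\eta,\rho)$ with $q=q(\mathbf p,\eta,\rho)<1$, and let $c=(1+\rho n)/(1-q)$. It suffices to prove each bound with $c$ in place of $\mathcal C(\mathbf p)$. Theorem 1(a) gives $\gamma\le2$, and (4) gives
$$c\ge n,\qquad c\ge\frac{1+\rho n}{2\eta\mu},\qquad c\ge\frac{1+\rho n}{4\delta}.$$
Dividing both $\eta$ and $\rho$ by $\theta\ge1$ divides each of $\gamma,\tau,\delta$ by $\theta$. With $\theta=120/\alpha$, Theorem 1(b) gives $\mathcal C(\pi)\le(1+\rho n)\theta/\delta\le480c/\alpha$. This proves the last claim.

Let $\phi=\frac\eta n\sum_i\|H_i\|_F$. By Cauchy–Schwarz, $\phi^2\le\langle I,\mathcal D(I)\rangle\le2\tau$. Also $\eta\operatorname{tr}H\le\sqrt r\,\phi$, and $d\le nr$ because $H\succ0$. Therefore
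$$\tau\le\rho nr+2\sqrt{2r\tau}\le\rho nr+\tau/2+4r,$$
so $\tau\le8r(1+\rho n)$. Theorem 2 applies after scaling by $\theta=255r^{1/4}(1+\rho n)$, and
$$\mathcal C(\mathbf p_\star)\le(1+\rho n/\theta)\,\theta/\delta\le2\theta/\delta=O(r^{1/4}c).$$

For the remaining bounds we use Theorem 1 of Zhao et al. (2023). Suppose a rule satisfies $V_e^t(\mathbf p^t)\le V_e^t(\mathbf p^{IS})$ and is run with parameters $\eta'\le1/(6\bar L+L_F)$ and $\rho'$. That theorem bounds the expectation of
$$\|x^t\|^2+\frac{4\eta'^2\bar L}{\rho'n}\sum_i\frac{\|H_iw^t\|^2}{L_i}$$
by $\max\{1-\eta'\mu,1-\rho'/2\}^t$ times its initial value. This quadratic form is positive definite in $(x^t,w^t)$. Taking $\eta'=1/(7\bar L)$ and $\rho'=1/n$ shows that $\mathcal C(\mathbf p_\star)$ and $\mathcal C(\mathbf p^{IS})$ are both $O(n+\bar L/\mu)$.

It remains to bound $\bar L/\mu$. First, $\eta\bar L\le\phi\le4\sqrt{r(1+\rho n)}$, so $\bar L/\mu\le8\sqrt r\,c$. Second, let $A=vv^\top$ for a unit top eigenvector $v$ of $H_i$. Then
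$$\frac{\eta^2L_i^2}{n^2p_i}\le\langle A,\mathcal D(A)\rangle\le2(\rho+2\eta L_F)\le10.$$
Hence $\eta\bar L\le\sqrt{10}\sum_i\sqrt{p_i}\le\sqrt{10n}$, and $\bar L/\mu\le2\sqrt{10n}\,c$. ∎

### A.4 Proof of Theorem 4

**(a)** Let $P=\sum_jk^{-j/2}\Pi_j$. From the definition of $U_l$, for each $s$,
$$\frac1k\sum_lJ_{l,s}PJ_{l,s}^\top\preceq k^{-1/2}P,\qquad J_{l,s}^\top PJ_{l,s}\preceq k^{-1/2}P,\qquad\frac1k\sum_lU_lU_l^\top PU_lU_l^\top\preceq k^{-1}P.$$
Apply $(\sum_{a=1}^4B_a)P(\sum_{a=1}^4B_a)^\top\preceq4\sum_aB_aPB_a^\top$ to the four terms of (6) that act on words. The average of $H_iPH_i$ over loud components is then at most $16P$. For quiet components, $H_iPH_i\preceq49P$. Thus, under uniform sampling,
$$\mathcal D(P)\preceq33\eta^2P,\qquad\mathcal D(e_*e_*^\top)=2\mu^2\eta^2e_*e_*^\top.$$
Lemma 3, applied with $P+e_*e_*^\top\succ0$, shows that the self-adjoint map $\mathcal D$ has norm at most $33\eta^2$ with respect to $\|\cdot\|_F$.

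The map $\mathcal D$ preserves the line spanned by $e_*e_*^\top$ and its complement $\{A:A_{**}=0\}$. These subspaces are orthogonal for $|\cdot|$ as well. By (7), $|A|^2\ge2\eta\mu\|A\|_F^2$ on the line and $|A|^2\ge\frac\eta2\|A\|_F^2$ on the complement. Hence $\gamma\le\max\{\eta\mu,66\eta\}=66\eta$. Theorem 1(b), with $\eta=\alpha/3960$ and $\rho=1/n$, gives the complexity bound.

**Preparation for (b) and (c).** Suppose $q<1$, and start from any $x^0$ with nonzero root coordinate. By (4), $\eta<1/2$ and the ratio in (3) is at least $(1+\rho n)/(2\eta\mu)$. If $\rho>\eta/10$, this is at least $n/(20\mu)$, which suffices for every claim. We therefore assume
$$\rho\le\eta/10,$$
and it remains to bound $\eta$ from above.

We drop the superscript $t$ and write $S(y)=\frac1n\sum_i\|H_iy\|$. Let $\nu$ be the total probability of the quiet components. When $y_0\ne0$, Cauchy–Schwarz gives
$$\mathbb E_t[\xi_0^2]\ge\eta^2\Big(\sum_{i\text{ quiet}}\frac{49y_0^2}{n^2p_i}-16y_0^2\Big)\ge\eta^2\Big(\frac{49}{4\nu}-16\Big)y_0^2.\tag{10}$$
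For the oracle, $\nu$ equals $\nu_\star=7|y_0|/(2S(y))$.

**(b)** Pair the loud components that differ only in $s_0$. Within a pair, the two vectors $H_iy$ differ by $2R|y_0|$ in the coordinate $e_l$. There are $2k$ pairs, so $S(y)\ge R|y_0|/2$ and $\nu_\star\le7/R$.

For a rule as in the statement, Cauchy–Schwarz over the loud components gives
$$1+\varepsilon\ge\frac{V_e(\mathbf p)}{V_e(\mathbf p_\star)}=\sum_i\frac{p_{\star,i}^2}{p_i}\ge\frac{(1-\nu_\star)^2}{1-\nu}.$$
Thus $\nu\le\bar\nu:=14/R+\varepsilon$ whenever $y_0\ne0$. For $\mathbf p^{IS}$ we may instead take $\bar\nu=7/R^2$, since loud components have $L_i\ge R^2$.

In either case, Lemma 1(a) and (10) give
$$Y_{00}\ge\frac{N_{00}}{\rho+8\eta}\ge\frac{\eta^2}{\rho+8\eta}\Big(\frac{49}{4\bar\nu}-16\Big)Y_{00}.$$
Here $0<Y_{00}<\infty$. Using $\rho\le\eta/10$ and $\eta<1/2$, we obtain $49\eta/(4\bar\nu)\le16.1$, so $\eta\le2\bar\nu$. The ratio in (3) is therefore at least $1/(4\bar\nu\mu)$, which proves (b).

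**(c)** We show that $\eta<3000/R^2$, which suffices because $R^2=\sqrt{n/8}$. Suppose that $\eta\ge3000/R^2$. Let
$$v=x^{t+1}-w^t=y-\eta Hw-\eta\omega H_{i_t}y.$$
A subscript $j$ on a vector denotes its projection by $\Pi_j$, and we identify the root projection with the root coordinate. Write $\mathbb M[\cdot]=\sum_{t\ge0}\mathbb E[\cdot]$, and define
$$W=\mathbb M[w_0^2],\qquad A_j=\mathbb M\big[|w_0|\,\|y_j\|\big],\qquad G=\mathbb M\big[S(y)|y_0|\big].$$
These are finite because $q<1$, and $W>0$. The update of $w$ gives $W=\mathbb M[x_0^2]+(x_0^0)^2/\rho$. Hence $\mathbb M[x_0^2]\le W$ and $\mathbb M[y_0^2]\le4W$.

Without a refresh, the next value of $(y,w)$ is $(v,w)$. So for every function $\varphi\ge0$,
$$(1-\rho)\,\mathbb M[\varphi(v,w)]\le\mathbb M[\varphi(y,w)].\tag{11}$$

*Step 1: the root moves.* We have $\mathbb E_tv_0=(1-4\eta)y_0-4\eta w_0$, so $4\eta|w_0|\le|y_0|+\mathbb E_t|v_0|$. Multiplying by $|w_0|$ and using (11) gives $4\eta W\le3A_0$. In particular,
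$$A_0\ge\eta W.\tag{12}$$

*Step 2: noise enters in new directions.* Fix $1\le j\le m$. Let $P_j^\perp$ project onto the orthogonal complement of $\operatorname{span}\{y_j,w_j\}$. By (7),
$$P_j^\perp v_j=-\eta\omega P_j^\perp\Pi_jH_{i_t}y.$$
By (6), with $y_{m+1}=0$,
$$\Pi_jH_{l,s}y=y_j+Rs_{j-1}U_ly_{j-1}+Rs_jU_l^\top y_{j+1}+R^2U_lU_l^\top y_j.$$
Let $\mathcal G$ be a set of $2k$ loud components, determined by the past, that contains for each $l$ one value of $s_j$ and both values of $s_{j-1}$.

The $k$ vectors $U_ly_{j-1}$ are orthogonal and have norm $\|y_{j-1}\|$. For any orthonormal vectors $u_1,\dots,u_k$, we have $\sum_l\|P_j^\perp u_l\|\ge\sum_l\|P_j^\perp u_l\|^2\ge k-2$. Pairing the two values of $s_{j-1}$ therefore gives
$$\mathbb E_t\big[\mathbf 1\{i_t\in\mathcal G\}\|P_j^\perp v_j\|\big]=\frac\eta n\sum_{i\in\mathcal G}\|P_j^\perp\Pi_jH_iy\|\ge\frac{2\eta R(k-2)}{8k}\|y_{j-1}\|\ge\frac{\eta R}5\|y_{j-1}\|.\tag{13}$$

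*Step 3: each level amplifies the previous one.* We first show that
$$\mathbb M\big[|w_0|\,\|w_j\|\big]\le5A_j.\tag{14}$$
Let $u=\lceil2/\eta\rceil$. The event $E$ that none of the iterations $t,\dots,t+u-1$ refreshes is independent of the past, and has probability at least $1-\rho u\ge3/4$. Conditioning on the coins preserves unbiasedness, so
$$\mathbb E_t[y_j^{t+u}\mid E]=\theta y_j^t-(1-\theta)w_j^t,\qquad\theta=(1-\eta\lambda)^u\in[0,1/e].$$
Thus $(1-1/e)\|w_j^t\|\le\|y_j^t\|+\frac43\mathbb E_t[\mathbf 1_E\|y_j^{t+u}\|]$. Multiply by $|w_0^t|$, which equals $|w_0^{t+u}|$ on $E$, and sum over $t$. This proves (14).

Let $\hat y=y_j/\|y_j\|$, with $\hat y=0$ if $y_j=0$. Then
$$\|P_j^\perp v_j\|^2\le\|v_j\|^2-\langle\hat y,v_j\rangle^2\le2\|v_j\|\big(\|v_j\|-\langle\hat y,v_j\rangle\big).$$
Also $\mathbb E_t\langle\hat y,v_j\rangle\ge(1-\eta)\|y_j\|-\eta\|w_j\|$. By (11) and (14),
$$\mathbb M\big[|w_0|(\|v_j\|-\langle\hat y,v_j\rangle)\big]\le\Big(\frac\rho{1-\rho}+6\eta\Big)A_j\le7\eta A_j,\qquad\mathbb M\big[|w_0|\|v_j\|\big]\le2A_j.$$
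Cauchy–Schwarz gives $\mathbb M[|w_0|\|P_j^\perp v_j\|]\le\sqrt{28\eta}\,A_j$. Combining this with (13),
$$A_j\ge\frac{R\sqrt\eta}{5\sqrt{28}}A_{j-1}\ge2A_{j-1}.$$
With (12), this yields
$$A_{m-1}\ge2^{m-1}\eta W.\tag{15}$$

*Step 4: the oracle feeds the deepest levels back to the root.* Apply Step 2 with $j=m$. Since $m$ is even, $s_m=s_0$. For each $l$, choose this sign so that $s_0\langle e_l,y\rangle w_0\ge0$. If $i_t=(l,s)\in\mathcal G$, then
$$v_0=(1-\eta\omega)y_0-\eta\big(4w_0+\omega Rs_0\langle e_l,y\rangle\big),$$
and hence
$$4\eta|w_0|\le|v_0|+(1+\eta\omega)|y_0|.\tag{16}$$

Let $\zeta=\mathbf 1\{i_t\in\mathcal G\}\|P_m^\perp v_m\|$. By (7), $\zeta\le2\|Hv\|\le2S(v)$. Under the oracle, we also have $\zeta\le\eta\omega\|H_{i_t}y\|=\eta S(y)$. Multiply (16) by $\zeta$ and sum over $t$. Using (13), (11) and $\mathbb E_t\omega\le1$,
$$\tfrac45\eta^2RA_{m-1}\le2\,\mathbb M\big[S(v)|v_0|\big]+\eta(1+\eta)G\le5G.\tag{17}$$
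On the other hand, (10) with $\nu=\nu_\star$ gives
$$W\ge\mathbb M[x_0^2]\ge\mathbb M[\xi_0^2]\ge\eta^2\big(\tfrac72G-64W\big),$$
so $G\le5W/\eta^2$. Together with (15) and (17), this implies
$$2^m\le\frac{63}{R\eta^5}<R^9=k^{9/4}.$$
This contradicts $2^m\ge k^4$ and proves (c).

**(d)** Let $L=(1+R)^2$, which is at least every $L_i$. Let $b_1,\dots,b_n$ be the standard basis of $\mathbb R^n$, and replace $H_i$ by
$$H_i\oplus\big(I_n+(L-1)b_ib_i^\top\big).$$
All smoothness constants now equal $L$. If the new coordinates start at zero, they remain zero and the oracle is unchanged. The lower bounds therefore persist.

On the new block, $H\succeq I_n$ and $\mathcal D(I_n)=\eta^2(1+(L^2-1)/n)I_n\preceq3\eta^2I_n$. The proof of (a) applies with $(P+e_*e_*^\top)\oplus I_n$. ∎

### A.5 Proof of Theorem 5

The coordinate $e_*$ remains zero. Call a letter $l$ *used* once a loud component $(l,s)$ has been drawn. For an unused letter, the $e_l$ coordinates of $x$ and $w$ are zero.

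Let $t<T$ and $y\ne0$, and put $b=(\|y\|^2+R^2y_0^2)^{1/2}$. By (6),
$$H_{l,s}y=y+s_0Ry_0e_l+\langle e_l,y\rangle(s_0Re_0+R^2e_l).$$
Its norm equals $b$ if $l$ is unused, and is always at most $2b+2R^2|\langle e_l,y\rangle|$. At most $T$ letters are used, so their contribution to $S(y)$ is at most
$$b\,(T+R^2\sqrt T)/k\le2b\sqrt{T/k}\le b/5.$$
Unused letters contribute between $b/4$ and $b/2$. Quiet components contribute at most $7b/(2R)$. Hence $b/4\le S(y)\le b$.

Call an iteration *regular* if $y=0$ or a loud component with an unused letter is drawn. By the bounds above and $\nu_\star\le7/R$, an iteration is irregular with conditional probability at most $7/R+8\sqrt{T/k}$. A regular iteration has $\omega\in(0,1]$ and
$$x_0^{t+1}=x_0^t-\eta(4w_0^t+\omega y_0^t).$$

Suppose $w_0\ne0$, and let $\chi=x_0/w_0$. A regular iteration without a refresh maps $\chi$ to $(1-\eta\omega)\chi-\eta(4-\omega)$. This decreases $\chi$ by at least $\eta$ if $\chi\ge-2$, and keeps it below $-2$ otherwise. In a run of such iterations, $|\chi|\le2$ therefore holds at no more than $4/\eta+1\le5/\eta$ times.

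Let $t_*$ be the first iteration that refreshes while $|\chi|\le2$. Up to and including that time, $w_0\ne0$. Let $Z$ count the times $t\le\min\{t_*,T-1\}$ with $|\chi|\le2$. Each coin is independent of the past, so $\mathbb P(t_*<T)=\rho\,\mathbb EZ$. Runs end only at refreshes and irregular iterations, so
$$\mathbb EZ\le\frac5\eta\Big\{1+T\Big(\rho+\frac7R+8\sqrt{T/k}\Big)\Big\}.$$
This proves the first claim.

For the stated parameters, the failure probability is $O(1/\log n)$. By Chebyshev's inequality, at least $\rho T/2\ge(\log n)^2/2$ refreshes occur, except with probability $O(1/\log^2n)$. This gives the lower bound on $\|w^T\|$.

For uniform sampling, delete the coordinate $e_*$. The remaining problem has strong convexity parameter $\lambda\ge1/2$ and $\gamma\le66\eta=1/60$. Theorem 1(b), with $\delta=\rho/2$, gives the upper bound. ∎

## B Useful Lemmas

We use the notation from the beginning of Appendix A.

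**Lemma 1.** *In each case below there is a positive map $\mathcal K$, depending only on $\eta H$, $\rho$ and $\beta$, that multiplies the $(a,b)$ entry in the eigenbasis of $H$ by a number $\kappa_{ab}=\kappa_{ba}$. For every sampling rule:*

*(a) If $\eta L_F<2$, $\beta=1$, $T=\infty$ and $Y,N$ are finite, then*
$$Y=\bar Y+\mathcal K(N),\qquad\kappa_{ab}\ge\frac1{\rho+h_a+h_b}.$$

*(b) If $\eta L_F\le1$, $\beta=1/(1-\delta)$ and $T<\infty$, then*
$$Y\preceq\bar Y+\mathcal K(N),\qquad0\le\kappa_{ab}\le\frac{30}{\rho+h_a+h_b}.$$

*Proof.* Let $M=I-\eta H$. Let $\ell(t)$ be the last iteration before $t$ that refreshed, or $0$ if there is none. Then $w^t=x^{\ell(t)}$, and
$$y^t=(M^t-M^{\ell(t)})x^0-\sum_{s<t}K_{s,t}\xi^s,\qquad K_{s,t}=M^{t-1-s}-\mathbf 1\{\ell(t)>s\}M^{\ell(t)-1-s}.$$
Given all the coins, the $\xi^s$ are still martingale differences. Hence the cross terms in $\mathbb E[y^ty^{t\top}]$ vanish.

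The matrix $K_{s,t}$ depends only on the coins at times $s+1,\dots,t-1$, so it is independent of $\xi^s$. Its law depends only on $u=t-1-s$. It equals $M^u$ with probability $(1-\rho)^u$, and $-M^{u-j}(I-M^j)$ with probability $\rho(1-\rho)^{j-1}$ for $1\le j\le u$.

Let $K_u$ have this law, and define $\mathcal K(A)=\sum_{u\ge0}\beta^{u+1}\mathbb E[K_uAK_u]$. This map is positive. Summing over $t$ gives the identity in (a) and the inequality in (b). With $z_a=1-h_a$, summing the geometric series gives
$$\kappa_{ab}=\frac1{\beta^{-1}-(1-\rho)z_az_b}+\frac1{\beta^{-1}-z_az_b}\sum_{j\ge1}\beta^j\rho(1-\rho)^{j-1}(1-z_a^j)(1-z_b^j).$$

In case (a), $|z_a|<1$, so the second term is finite and nonnegative. The first denominator equals $\rho+(1-\rho)(h_a+h_b-h_ah_b)$, which is positive and at most $\rho+h_a+h_b$.

In case (b), both terms are nonnegative. Let $h=\max\{h_a,h_b\}$, so that $\delta\le\frac12\min\{\rho,h\}$. The first term is at most $2/\max\{\rho,h\}$, and the factor in front of the series is at most $2/h$. Since $(1-z_a^j)(1-z_b^j)\le\min\{1,jh\}$, the series is at most
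$$\min\Big\{\frac\rho{\rho-\delta},\frac{h\rho}{(\rho-\delta)^2}\Big\}\le\min\{2,4h/\rho\}.$$
Thus $\kappa_{ab}\le10/\max\{\rho,h\}\le30/(\rho+h_a+h_b)$. ∎

**Lemma 2.** *Let $\eta L_F\le1$ and $\beta=1/(1-\delta)$. Then $\operatorname{tr}\bar Y\le8\|x^0\|^2/\delta$. If $\operatorname{tr}N\le4\sqrt d\operatorname{tr}\bar Y$ for every finite $T$, then (5) holds.*

*Proof.* We have
$$\mathbb E\|x^{t+1}\|^2\le(1-2\delta)\mathbb E\|x^t\|^2+\mathbb E\|\xi^t\|^2,\qquad\mathbb E\|w^{t+1}\|^2=(1-\rho)\mathbb E\|w^t\|^2+\rho\,\mathbb E\|x^t\|^2.$$
Let $a=\sum_{t\le T}\beta^t\mathbb E\|x^t\|^2$ and $b=\sum_{t\le T}\beta^t\mathbb E\|w^t\|^2$. Summing the recursions gives $\delta a\le\|x^0\|^2+\operatorname{tr}N$ and $(\rho-\delta)b\le\|x^0\|^2+\rho a$. Since $\rho-\delta\ge\rho/2\ge\delta$,
$$a+b\le4(\|x^0\|^2+\operatorname{tr}N)/\delta.$$
Applying this to the noise-free recursion, with $\|y\|^2\le2\|x\|^2+2\|w\|^2$, proves the first claim. Under the hypothesis on $N$, it then gives $a+b\le132\sqrt d\,\delta^{-2}\|x^0\|^2$ for every $T$, which implies (5). ∎

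**Lemma 3.** *Let $\mathcal T$ be a positive map with $\mathcal T(P)\preceq cP$ for some $P\succ0$ and $c>0$. Then the spectral radius of $\mathcal T$ is at most $c$.*

*Proof.* Every symmetric $A$ satisfies $-bP\preceq A\preceq bP$ for some $b$. Positivity gives $-bc^jP\preceq\mathcal T^j(A)\preceq bc^jP$ for all $j$. Hence the powers of $\mathcal T/c$ are bounded. ∎
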